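# Worst-Case Critical Values for Boosted *p*-Values in Vector Autoregression: A Threshold at 2π

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares boosting supplies a *t*-statistic for each selected coefficient of a vector autoregression (VAR) when the selection sequence is treated as fixed. We study its worst-case critical value over stationary VAR(1) models with $d$ variables, in an equation whose coefficients are all zero. The sample size goes to infinity first, followed by $d$ and the number of steps $k$. When the learning rate $\nu$ tends to zero, there is a threshold at $\nu k=2\pi$. The critical value has order $\sqrt{\log d}$ below it and order $\sqrt{\bar k\log(ed/\bar k)}$ above it, where $\bar k=\min(k,d)$. For fixed $\nu\le 1/3$, the critical value is asymptotic to $\sqrt{2k\log(d/k)}$ if $k=o(d)$, and is within $o(1)$ of Scheffé's constant if $\liminf k/d>1$. In the latter case, the statistic of one prespecified coefficient can be approximately $\chi_d$ distributed although the selected model is asymptotically nonrandom. The examples use nearly collinear series.

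## 1 Introduction

The VAR of Sims (1980) has a number of parameters that grows quadratically with the number of series, so large systems are usually estimated with regularization. One method is the least-squares boosting (LS-Boost) algorithm of Friedman (2001), which Lutz and Bühlmann (2006) adapt to multivariate time series. Huang (2022) observes that, given the sequence of selected variables, each LS-Boost coefficient is linear in the response. This gives a standard error and a *p*-value at every step. That paper compares the *t*-statistic with a normal distribution, possibly after a Bonferroni correction, and notes that selection uncertainty is left out.

How much is left out? Each boosting step is small and is dictated by a greedy rule, so one might expect a mild correction to suffice. We show that the answer depends on the boosting time $\nu k$. For small learning rates, a constant multiple of the Bonferroni critical value works at every time below $2\pi$ and fails at every time above it.

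The closest line of research is simultaneous post-selection inference for least squares. For Gaussian regression with $d$ regressors and known variance, Berk et al. (2013, Section 6) show that the critical value $(\sqrt3/2+o(1))\sqrt d$ covers all coefficients of all submodels in every design. They also give a design that needs about $0.6363\sqrt d$. Bachoc, Blanchard and Neuvial (2018) give an upper bound of order $\sqrt{k\log(ed/k)}$ for submodels of size $k$, and lower bounds for nearly orthogonal designs. Both papers obtain their lower bounds from sums of large order statistics, and we borrow that idea. Our problem differs in two respects: (i) the selection must be made by LS-Boost, without an adversary; (ii) the statistic depends on the order of the updates.

Other work changes the procedure. Rügamer and Greven (2020) test projection coefficients conditionally on the model selected by boosting. Kapetanios, Sarafidis and Ventouri (2026) obtain oracle inference for a testing-based variant under conditions for exact model recovery. We know of no earlier worst-case analysis of the boosted *t*-statistic.

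This paper makes three contributions. First, we bound the statistic before the threshold by an inequality that holds for every data set. Second, for $\nu\le1/3$, we construct Gaussian VAR(1) models in which the statistic approximates any prescribed normalized linear combination of normal order statistics. Apart from the steps that rank the noise, the construction takes $(2\pi+o(1))/\nu$ steps as $\nu\to0$. Third, we obtain matching bounds on the critical value. For fixed $\nu\le 1/3$ and $k\ge(1+\varepsilon)d$, the constant of Scheffé (1953) cannot be lowered by any fixed amount as $d\to\infty$. Boosting can therefore produce a larger spurious *t*-statistic than a search through all least-squares regressions can.

Section 2 describes the algorithm. Section 3 presents the inequality and the examples, and Section 4 gives the critical values. Section 5 contains further discussion, and Section 6 concludes. The supplement contains all proofs.

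## 2 The LS-Boost algorithm and its *t*-statistic in VAR

Consider the $d$-dimensional model
$$y_t=\phi y_{t-1}+u_t,\qquad t=1,\dots,T.$$
Write it as $\mathbf Y=\mathbf X\phi'+\mathbf u$, with columns $Y_r$, $X_j$ and $U_r$. Let $H_j$ be the orthogonal projection onto $X_j$. All norms are Euclidean.

**Assumption 1.** The spectral radius of $\phi$ is less than one and $y_t$ is stationary. The errors are i.i.d. with mean zero, positive definite covariance $\Omega$ and finite fourth moments.

Fix $\nu\in(0,1)$ and set $\mathbf R^{(0)}=\mathbf Y$. For $l=1,\dots,k$, the algorithm is:

*Step 1.* Select $j_l\in\operatorname{argmax}_j\|H_j\mathbf R^{(l-1)}\|$.

*Step 2.* Set $\mathbf R^{(l)}=(I-\nu H_{j_l})\mathbf R^{(l-1)}$.

With one lag, this is both LS-Boost1 and LS-Boost2 of Huang (2022). The estimate of $\phi_{rj}$ is $a_j'Y_r$, where
$$a_j=\frac{\nu}{\|X_j\|^2}\sum_{l\le k:\ j_l=j}(I-\nu H_{j_1})\cdots(I-\nu H_{j_{l-1}})X_j.\tag{1}$$
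We call $a_j$ the *contrast* of variable $j$. The sample version of Huang's variance formula gives
$$t_{rj}=\frac{a_j'Y_r}{\hat\sigma_r\|a_j\|},\qquad \hat\sigma_r^2=\frac{\|R_r^{(k)}\|^2}{T},$$
with $t_{rj}=0$ if the denominator vanishes.

Call equation $r$ *null* if row $r$ of $\phi$ is zero. In a null equation the coefficient targeted by any fixed boosting sequence is also zero, so the classical and incremental null hypotheses both hold.

For $\alpha\in(0,1)$, let $K_\alpha(d,k,\nu)$ be the infimum of all $c$ such that
$$\limsup_{T\to\infty}P\Big(\max_j|t_{rj}|>c\Big)\le\alpha$$
for every model satisfying Assumption 1 and every null equation $r$. Scheffé's constant $\chi_{d,\alpha}$ is the upper $\alpha$ quantile of the $\chi_d$ distribution.

## 3 The null distribution of the boosted *t*-statistic

### 3.1 An upper bound when $k$ is small

Define
$$\theta=\arcsin\frac{\nu}{2-\nu},\qquad \varsigma(\psi)=\sin\{\max(\psi,\pi/2)\}\quad(0\le\psi<\pi).$$

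**Theorem 1.** Suppose $\nu\in(0,1)$ and $(k-1)\theta<\pi$. For every design with nonzero columns, every sequence $j_1,\dots,j_k$ and every $j$ in that sequence, we have $a_j\ne0$. Moreover, for every $U\in\mathbb R^T$,
$$\frac{|a_j'U|}{\|a_j\|}\le C(k,\nu)\max_i\|H_iU\|,\qquad C(k,\nu)=1+\frac{2\{(1-\nu)^{1-k}-1\}}{\varsigma((k-1)\theta)}.$$

**Remark 1.** No relation between $d$ and $T$ is needed. The proof works for projections of any rank, so it also covers higher lag orders and grouped lags.

**Remark 2.** One factor in (1) turns a vector by at most $\theta\approx\nu/2$. The terms of (1) cannot cancel until there has been time for a half turn, which takes about $2\pi/\nu$ steps. For $\nu=0.1$, the theorem covers $k\le60$.

### 3.2 Asymptotic results when $k$ is larger

Let $Z_{(1)}\ge\dots\ge Z_{(n)}$ be the order statistics of $n$ independent standard normal variables.

**Theorem 2.** For every $\nu\in(0,1/3]$ there are integers $k_0,d_0$ with the following property. Let $1\le m\le L\le n$, and let $w\in\mathbb R^L$ be a unit vector consisting of $m$ consecutive runs of equal entries. Suppose
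$$k\ge k_0+L+m,\qquad d\ge d_0+n+m.$$
For every $\varepsilon>0$ there are a Gaussian model satisfying Assumption 1, a null equation $r$ and a variable $j$, none depending on $T$, such that
$$\limsup_{T\to\infty}\ \sup_x\Big|P(t_{rj}\le x)-P\Big(\sum_{l=1}^Lw_lZ_{(l)}\le x\Big)\Big|<\varepsilon.$$
If $L=n$, the number of times each variable is selected is nonrandom with probability tending to one.

For each $\tau>2\pi$ and all sufficiently small $\nu$, one can take $k_0\le\tau/\nu$, with $d_0$ depending only on $\tau$.

The construction has two parts. There are $n$ variables that are tied in the population, and LS-Boost visits them in the order of their sample noise. This leaves a small record of their ranks in $a_j$. Other variables then force a half turn, after which the updates of variable $j$ cancel the rest of $a_j$. The *t*-statistic does not depend on the length of $a_j$, so the small record determines its value.

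## 4 The critical value when $d$ and $k$ grow

**Theorem 3.** Fix $\alpha\in(0,1)$. Let $d,k\to\infty$, and let $\nu$ either be fixed in $(0,1/3]$ or tend to zero. Suppose $\nu k\to\tau\in[0,\infty]$. Write $K=K_\alpha(d,k,\nu)$ and $\bar k=\min(k,d)$.

(i) If $\tau<2\pi$, then
$$1-o(1)\le\frac{K}{\sqrt{2\log d}}\le1+\frac{2(e^\tau-1)}{\varsigma(\tau/2)}+o(1).$$

(ii) If $\tau>2\pi$, then $K\asymp\sqrt{\bar k\log(ed/\bar k)}$. If also $k=o(d)$, then
$$\sqrt{1-2\pi/\tau}-o(1)\le\frac{K}{\sqrt{2k\log(d/k)}}\le1+o(1).$$

(iii) If $\tau>2\pi$ and $\liminf(1-2\pi/\tau)k/d>1$, then
$$K=\chi_{d,\alpha}-o(1).$$
In this case there are Gaussian models, each with a prespecified coefficient in a null equation, for which
$$\limsup_{T\to\infty}\ \sup_x|P(t_{rj}\le x)-P(\chi_d\le x)|\longrightarrow0.$$
In each model, the set of selected variables is nonrandom with probability tending to one as $T\to\infty$.

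**Remark 3.** In (ii), $K/\sqrt{\log d}\to\infty$, so the threshold $2\pi$ is exact. A fixed learning rate corresponds to $\tau=\infty$, where the two constants in (ii) agree.

## 5 Additional discussions on the *p*-value

*Multiplicity corrections.* In the examples of Theorem 3(iii), the nominal *p*-value of a true null is $\exp\{-(1/2+o_p(1))d\}$. After a Bonferroni correction for all $d^2$ coefficients, the rejection probability still tends to one.

*Model selection and update order.* These examples have no asymptotic uncertainty about which variables enter or how often they are updated. The entire distortion comes from the order of the updates.

*Ties.* Suppose the population path has no ties and gives a nonzero contrast. Then the sample path agrees with it with probability tending to one, and the usual central limit theorem gives a standard normal limit in a null equation. Theorem 2 shows that the stationarity and moment assumptions in Huang (2022) do not suffice for this conclusion. Our examples have exact ties. At each fixed $T$, however, the Gaussian sample law is continuous in $(\phi,\Omega)$ in total variation. The distortion therefore persists on an open set of parameters that depends on $T$.

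*Scope.* The examples have nearly collinear series and strongly correlated errors, and we do not quantify the sample size they require. They limit what can be guaranteed under Assumption 1 and need not describe typical data. The constant in Theorem 1 is large near the threshold, and we do not claim that it is optimal.

## 6 Conclusions

For vanishing learning rates, the worst-case critical value of the boosted *t*-statistic changes order at boosting time $2\pi$. For fixed $\nu\le1/3$, it reaches Scheffé's constant, up to $o(1)$, within $(1+\varepsilon)d$ steps. The behavior at $\tau=2\pi$ remains open. So do lower bounds for $\nu>1/3$ and for single-equation regression, since our construction uses several equations to direct the algorithm.

---

# Supplementary Material: Proofs

We use two standard facts. First, under Assumption 1, with $\Gamma=E y_ty_t'\succ0$,
$$T^{-1}\mathbf X'\mathbf X\to_p\Gamma,\qquad T^{-1/2}\operatorname{vec}(\mathbf X'\mathbf u)\Rightarrow N(0,\Omega\otimes\Gamma)\tag{S.1}$$
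(Hamilton, 1994, Chapter 11). In a null equation, boosting changes only the projection of $U_r$ onto the columns of $\mathbf X$, and it does not increase the norm of that projection. This norm is $O_p(1)$, so $\hat\sigma_r^2\to_p\Omega_{rr}$.

Second, let $0<\sigma<1$, and let unit vectors $p,z$ make an angle $\omega\in(0,\pi/2)$. The map $I-(1-\sigma)zz'$ replaces $\tan\omega$ by $\sigma^{-1}\tan\omega$. It thus turns $p$ away from $z$ by an angle $\psi$ and gives it length $\ell$, where
$$\tan\psi=\frac{(1-\sigma)\tan\omega}{\sigma+\tan^2\omega}\le\frac{1-\sigma}{2\sqrt\sigma},\qquad \ell^2=\sin^2\omega+\sigma^2\cos^2\omega.\tag{S.2}$$
The largest turn is $\arcsin\{(1-\sigma)/(1+\sigma)\}$, the operator angle in the sense of Gustafson (1968).

## S.1 Proof of Theorem 1

Let $x=X_j/\|X_j\|$, and let $J+1\le k$ be the last step at which $j$ is selected. Put $P_i=H_{j_{J+1-i}}$ and define
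$$v_0=x,\qquad v_i=(I-\nu P_i)v_{i-1}+1\{j_{J+1-i}=j\}\,x\quad(1\le i\le J).$$
By (1), $a_j$ is a positive multiple of $v_J$.

By (S.2), $I-\nu P_i$ turns a vector by at most $\theta$ and multiplies its length by at least $1-\nu$. Adding $x$ does not increase the angle with $x$. Since $J\theta<\pi$, induction shows that $v_i\neq0$ and that its angle $\psi_i$ with $x$ is at most $i\theta$.

Let $\mathcal D(v)=\min_{b\ge0}\|v+bx\|$. Then $\mathcal D(v_i)=\|v_i\|\varsigma(\psi_i)$, and adding $x$ does not decrease $\mathcal D$. The function $\log\varsigma$ is concave and nonincreasing. Hence
$$\mathcal D(v_i)\ge(1-\nu)\|v_{i-1}\|\varsigma(\psi_{i-1}+\theta)\ge(1-\nu)\mathcal D(v_{i-1})\frac{\varsigma(i\theta)}{\varsigma((i-1)\theta)}.$$
Iterating gives
$$\|v_i\|\le\frac{\mathcal D(v_i)}{\varsigma(i\theta)}\le\frac{(1-\nu)^{i-J}\|v_J\|}{\varsigma(J\theta)},$$
and therefore
$$A:=\nu\sum_{i<J}\|v_i\|\le\frac{(1-\nu)^{-J}-1}{\varsigma(J\theta)}\|v_J\|.$$

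Finally, $v_J=bx-\nu\sum_iP_iv_{i-1}$, where $b$ is the number of selections of $j$. Thus $b\le\|v_J\|+A$, and
$$|v_J'U|\le(b+A)\max_i\|H_iU\|\le(\|v_J\|+2A)\max_i\|H_iU\|.\qquad\blacksquare$$

## S.2 Lemma 1: an exact half turn

For a unit vector $z$, write $Q_z=I-\nu zz'$. Let $x_0,f_1,f_2$ be orthonormal vectors spanning a subspace $F$ of a Euclidean space. Turning a vector through many projections is a familiar device; see, for example, Kopecká and Paszkiewicz (2017). Here we also need to control the final length and the number of steps.

**Lemma 1.** Let $\nu\in(0,1/3]$. There are positive integers $q_0,q_1,b,N_1,\dots,N_b$, not depending on the ambient space, and unit vectors $z_s=z_s(v)\in F+\mathbb Rv$, continuous for $v$ near $x_0$, such that no $z_s(x_0)$ is parallel to $x_0$ and
$$Q_{z_1}^{2N_1}\cdots Q_{z_b}^{2N_b}x_0=-\kappa v.$$
Here
$$\kappa=\frac{S_0}{(1-\nu)^{q_0}S_1},\qquad S_0=\sum_{i=0}^{q_0-1}(1-\nu)^i,\qquad S_1=\sum_{i=0}^{q_1-1}(1-\nu)^{2i}.$$
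Put $k_0=q_0+2q_1+2\sum_sN_s$. For each $\tau>2\pi$ and all sufficiently small $\nu$, we can arrange that $k_0\le\tau/\nu$ and that $b$ depends only on $\tau$.

*Proof.* Apply (S.2) to $Q_z^{2N}$, for which $\sigma=(1-\nu)^{2N}$. On the branch $\tan\omega>\sqrt\sigma$, the turn $\psi$ decreases continuously from its maximum to zero. Any two unit vectors $p,\tilde p$ at a positive angle below that maximum therefore satisfy $Q_z^{2N}p=\ell\tilde p$ for some unit $z\in\operatorname{span}(p,\tilde p)$. This $z$ is parallel to neither vector and is continuous in $(p,\tilde p,\sigma)$.

Take $M+1$ equally spaced points $p_0=x_0,\dots,p_M=-x_0$ on a half circle in $F$. Move the interior points slightly on the unit sphere of $F$ so that $x_0\notin\operatorname{span}(p_{s-1},p_s)$ for $2\le s\le M-1$. Replace $p_M$ by $-v/\|v\|$. If the consecutive angles are below the maximum, then $M$ turns send $x_0$ to $\ell_*p_M$ for some $\ell_*\in(0,1)$. At $v=x_0$, none of the directions used is parallel to $x_0$.

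To adjust the length, turn $p_M$ toward $f_1$ and back, using the exponent $2N'$ and the same $\omega\in(0,\pi/2)$ both times. By (S.2), this can multiply $p_M$ by any number in $((1-\nu)^{4N'},1)$. Neither of the two directions is parallel to $p_M$. With $b=M+2$, continuity now gives the required identity provided that, at $v=x_0$,
$$(1-\nu)^{4N'}<\kappa/\ell_*<1.\tag{S.3}$$

For fixed $\nu\le1/3$, take $q_0=1$. As $q_1\to\infty$, we have $\kappa\to\nu(2-\nu)/(1-\nu)\le5/6$, so we may fix $q_1$ with $\kappa<1$. Fix $N$ with $\sigma\le1/2$. On our branch $\tan\psi\ge1/(4\tan\omega)$, and hence $\ell^2\ge1-16\tan^2\psi$. The angles are $O(1/M)$, so $\ell_*\to1$ as $M\to\infty$. Taking $M$ and then $N'$ large gives (S.3).

For the last assertion, fix $\tau_1\in(2\pi,\tau)$ and put $\tau_2=(\tau-\tau_1)/2$. Fix $M$ and the points $p_s$ so that all consecutive angles are acute, with tangent less than $\tau_1/(2M)$. Take
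$$N=\lceil\tau_1/(2M\nu)\rceil,\qquad N'=\lceil\tau_2/(4\nu)\rceil.$$
As $\nu\to0$, the upper bound in (S.2) tends to $\sinh\{\tau_1/(2M)\}>\tau_1/(2M)$. Thus the turns are feasible, and $\ell_*$ tends to some $\ell_0>0$.

Fix $q_0,q_1$ with $e^{-\tau_2}\ell_0<q_0/q_1<\ell_0$. Since $\kappa\to q_0/q_1$, condition (S.3) holds for small $\nu$. Also $\nu k_0\to\tau_1+\tau_2<\tau$. $\blacksquare$

## S.3 Lemma 2: making prescribed steps greedy

Consider unit vectors $x_i$, called columns, each carrying a vector $c_i$, called its *score*. A step with column $j$ is the update
$$c_i\leftarrow c_i-\nu\langle x_i,x_j\rangle c_j\quad\text{for all }i.\tag{S.4}$$
It is invertible because $\nu<1$. The step is *greedy* if $\|c_j\|$ is maximal, and *strictly greedy* if $j$ is the unique maximizer. LS-Boost is this greedy recursion with $x_i=X_i/\|X_i\|$ and $c_i=T^{-1/2}\mathbf R'x_i$.

The next lemma pairs each direction with an almost identical twin. The twin undoes the effect of a step on the scores, but both steps contribute a factor to (1).

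**Lemma 2.** Let $z_1,\dots,z_B$ be pairwise nonparallel unit vectors in a Euclidean space $V$. Let $N_1,\dots,N_B$ be positive integers and let $\delta>0$. There are twins
$$\tilde z_s=\rho_sz_s+\sqrt{1-\rho_s^2}\,o_s,$$
where the $o_s$ are new orthonormal directions, and initial scores in $V$, for which the following sequence is strictly greedy. For $s=1,\dots,B$ in turn, block $s$ repeats the pair of steps $(z_s,\tilde z_s)$ exactly $N_s$ times.

Moreover, $\|\tilde z_s-z_s\|<\delta$. The initial scores of $z_s$ and $\tilde z_s$ are within $\delta$ of $z_s$ and $-(1-\nu)z_s$, respectively. Every selected score has norm within $\delta$ of one.

*Proof.* For $\lambda_s\in(\sqrt{1-\nu},1]$, define $\rho_s\in(0,1]$ by
$$\lambda_s^2=1-\nu+\nu\rho_s\lambda_s.\tag{S.5}$$
Give $z_s$ and $\tilde z_s$ the *final* scores $z_s$ and $-(1-\nu)z_s/\lambda_s$. Define all earlier scores by inverting the prescribed steps. They are continuous in $(\lambda_1,\dots,\lambda_B)$.

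Suppose first that every $\lambda_s=1$. The selected scores in block $s$ alternate between $z_s$ and $-z_s$, and each pair of steps restores all scores. Before an odd step, every twin has score norm $1-\nu$. Before an even step, the twin $\tilde z_i$ with $i\ne s$ has score
$$-(1-\nu)z_i-\nu\langle z_i,z_s\rangle z_s,$$
of norm less than one. Hence, in a neighborhood of $(1,\dots,1)$, the selected column strictly beats every other twin, and the three bounds involving $\delta$ hold. We stay in this neighborhood.

Now suppose $\lambda_s<1$ and $\lambda_{s+1}=\dots=\lambda_B=1$. The later blocks have no net effect, so block $s$ ends at the final scores. Put $g_l=\lambda_s^{\,l-2N_s-1}$. By (S.5),
$$g_{l+2}=(1-\nu)g_l+\nu\rho_sg_{l+1}.$$
Starting $z_s,\tilde z_s$ from the scores $g_1z_s$ and $-(1-\nu)g_0z_s$ thus produces their required final scores. The selected score at step $l$ of the block is $(-1)^{l-1}g_lz_s$, with $g_l>1$.

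During this block, the score of $z_i$ moves by $\langle z_i,z_s\rangle$ times the movement of the score of $z_s$. Before step $l$, it is therefore
$$\begin{cases}z_i+(g_l-1)\langle z_i,z_s\rangle z_s,&l\text{ odd},\\ z_i-\{1-(1-\nu)g_{l-1}\}\langle z_i,z_s\rangle z_s,&l\text{ even}.\end{cases}$$
The first vector has norm less than $g_l$ for $i\ne s$. For $\lambda_s$ near one, the number in braces is in $(0,1)$, so the second has norm at most one for every $i$. Block $s$ is thus strictly greedy.

Choose $\lambda_1<1$, then $\lambda_2<1$, and so on, each close enough to one to preserve the strict inequalities in the earlier blocks. $\blacksquare$

## S.4 Lemma 3: the population design

Take $k_0$ and $b$ from Lemma 1, and take $w,m,L,n,k$ as in Theorem 2.

**Lemma 3.** For every $\varepsilon>0$ there are $D=n+m+2b+4$ linearly independent unit columns with initial scores in $\mathbb R^4$. They include a target $x_0$ and candidates $x_1,\dots,x_n$, and satisfy the following.

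(a) The candidates have equal initial scores, and $x_i=\beta_0e_i+x_*$ with $\beta_0>0$. The $e_i$ are orthonormal, and are orthogonal to $x_*$ and to all noncandidate columns.

(b) There is a schedule of $k$ steps with $L$ slots for candidates and fixed noncandidate columns elsewhere. Filling the slots with any list $\mathbf i=(i_1,\dots,i_L)$ of distinct candidates gives a greedy sequence. The only ties for the maximum occur at the slots, among unused candidates. Their common score there is a positive multiple of a fixed unit vector $\gamma$.

(c) The contrast $a_{\mathbf i}$ of $x_0$ along this sequence is nonzero, and
$$\Big\|\frac{a_{\mathbf i}}{\|a_{\mathbf i}\|}-\sum_lw_le_{i_l}\Big\|<\varepsilon.$$

*Proof.* We choose small positive numbers $\eta$, $\mu$ and $\delta$, in that order. Constants in $O(\cdot)$ may depend on $\nu$, $w$ and the dimensions.

*Step 1: recording the list.* Take orthonormal vectors $h_0,\dots,h_m,e_1,\dots,e_n$ orthogonal to $F$. Let run $s$ of $w$ start at position $l_s$, and put $\Delta_s=w_{l_s}-w_{l_s-1}$, with $w_0=0$. Define the candidates and $m$ marker columns by
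$$x_i=\sqrt{1-\eta}\,e_i+\sqrt\eta\,h_0,\qquad \bar h_s=\sqrt{1-\mu^2(1+\Delta_s^2)}\,h_s+\mu(h_0+\Delta_sx_0).$$
The *ranking stage* consists of the $L$ slots, with $\bar h_s$ inserted just before slot $l_s$. Let $M_{\mathbf i}$ be the product of its factors $Q$, with the earliest on the left.

Start from $v=x_0$ and pass through this stage with the updates
$$v\leftarrow v+\frac{\nu}{1-\nu}\langle\bar h_s,v\rangle\bar h_s\quad\text{at marker }s,\qquad v\leftarrow v+\frac{\nu\eta}{1-\nu\eta}\langle h_0,v\rangle h_0\quad\text{at a slot}.$$
Let $\hat w_l$ be $\langle h_0,v\rangle$ just after slot $l$. Neither $\hat w_l$ nor the final $v$ depends on $\mathbf i$.

The factor $Q_{\bar h_s}$ reverses the marker update. The factor $Q_{x_{i_l}}$ reverses the update at slot $l$ and subtracts $\nu\sqrt{\eta(1-\eta)}\,\hat w_le_{i_l}$. All other factors fix $e_{i_l}$. The final $v$ therefore satisfies
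$$M_{\mathbf i}v=x_0-\nu\sqrt{\eta(1-\eta)}\sum_l\hat w_le_{i_l}.\tag{S.6}$$

By induction, throughout the stage,
$$v=x_0+O(\mu),\qquad\langle x_0,v\rangle=1+O(\mu^2),\qquad\langle h_0,v\rangle=O(\mu^2).$$
Just before marker $s$ we have $v\perp h_s$, so $\langle\bar h_s,v\rangle=\mu\Delta_s+O(\mu^3)$. Each slot multiplies $\langle h_0,v\rangle$ by $1+O(\eta)$. Summing the jumps gives
$$\hat w_l=\frac{\nu\mu^2}{1-\nu}\{w_l+O(\eta+\mu^2)\}.\tag{S.7}$$

*Step 2: the schedule and its contrast.* For this $v$, take $z_1,\dots,z_b$ and their repetition counts from Lemma 1. Add $z_{b+1}=x_0$ with $N_{b+1}=q_1$, and $z_{b+2}=f_1$ with $N_{b+2}=k$. These vectors lie in $V=F+\mathbb Rv$, which has dimension at most four and is orthogonal to every $e_i$.

Move all of them except $x_0$ by less than $\delta$ on the unit sphere of $V$ to make them pairwise nonparallel, and apply Lemma 2. Call the resulting $2b+4$ vectors the block columns.

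The schedule consists of $q_0$ opening steps with $x_0$, then the ranking stage, then the blocks. It is cut off at step $k$. Block $b+1$ ends at step $k_0+L+m\le k$, so the last block only fills the remaining steps.

As $\delta\to0$ with $\eta,\mu$ fixed, formula (1), Lemma 1 and (S.6) give
$$\begin{aligned}\nu^{-1}a_{\mathbf i}&\to S_0x_0+S_1Q_{x_0}^{q_0}M_{\mathbf i}Q_{z_1}^{2N_1}\cdots Q_{z_b}^{2N_b}x_0\\&=S_0x_0-\kappa S_1Q_{x_0}^{q_0}M_{\mathbf i}v\\&=\kappa S_1\nu\sqrt{\eta(1-\eta)}\sum_l\hat w_le_{i_l}.\end{aligned}$$
Together with (S.7), this proves (c).

*Step 3: the scores.* Let $\gamma$ be the direction of the initial score that Lemma 2 assigns to $x_0$, and put $\beta=1-\nu\eta$. At the start of the ranking stage, give every candidate the score $\beta^{1/2-L}\gamma$, and give marker $s$ the score $\beta^{l_s-L-1}\gamma$.

The ranking stage changes the score of each block column by a multiple of $\gamma$ that depends neither on $\mathbf i$ nor on the block scores. Choose the block scores so that they end this stage at the initial values of Lemma 2. Obtain all scores at time zero by inverting the opening steps. The scores of $x_0$, the candidates and the markers are then multiples of $\gamma$ until the blocks begin. Unused candidates always have equal scores.

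*Step 4: greediness.* Lemma 2 handles comparisons among block columns during the blocks. It suffices to check the other required inequalities strictly in the limit $(\mu,\delta)\to(0,0)$, with $\eta$ small and fixed. In this limit the markers are orthogonal to all other columns, and the candidates are orthogonal to the block columns.

In the ranking stage, the score at slot $l$ is $\beta^{l-L-1/2}\gamma$. The selected norms, including those of the markers, decrease strictly and exceed one. An unused marker keeps its score, and the unused candidates have the score of the next slot. Columns already used in this stage have score norm $1-\nu+O(\eta)<1$. Block columns have score norm $1$ or $1-\nu$. So the stage is greedy, with only the stated ties.

During the blocks, candidate and marker scores do not change in the limit. Their norms are $\beta^{1/2}$ or $1-\nu+O(\eta)$, while the selected norm is one.

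Before the last opening step, $x_0$ has score norm $1/(1-\nu)$. Candidates and markers have score norm $1+O(\eta)$. Each other $z_s$ and each twin has score norm at most, respectively,
$$1+\frac{\nu|\langle z_s,x_0\rangle|}{1-\nu}\qquad\text{and}\qquad1-\nu+\frac{\nu}{1-\nu}.$$
All these norms are less than $1/(1-\nu)$.

Finally, if $\|c_i\|<\|c_0\|$ after a step with $x_0$, then before it the score of column $i$ had norm at most
$$\|c_i\|+\frac{\nu\|c_0\|}{1-\nu}<\frac{\|c_0\|}{1-\nu}.$$
Backward induction covers all the opening steps. This proves (b).

*Step 5: linear independence.* Replace each column $x$ by $\sqrt{1-\delta'}\,x+\sqrt{\delta'}\,o_x$, with new orthonormal directions $o_x$, and keep the scores at time zero. Replace $e_i$ by the unit vector along $\sqrt{(1-\delta')(1-\eta)}\,e_i+\sqrt{\delta'}\,o_{x_i}$.

The columns are now independent, and (a) holds. The ties persist by symmetry. The tied scores remain multiples of $\gamma$, since all scores selected before them are. For small $\delta'$, the finitely many strict inequalities in (b) and (c) also persist. $\blacksquare$

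## S.5 Proof of Theorem 2

Put $d_0=2b+9$, so that $d\ge D+5$. Apply Lemma 3 with a tolerance $\varepsilon'$. Let $G$ be the Gram matrix of its columns and $\mathbf C$ the $4\times D$ matrix of initial scores.

Take independent i.i.d. sequences $\xi_t\sim N(0,G)$, $\zeta_t\sim N(0,I_4)$ and $\zeta_{0t}\sim N(0,1)$. For $\vartheta>0$ and $\varrho\in(0,1)$, define
$$y_t=\begin{pmatrix}\xi_t\\ \vartheta\,\mathbf CG^{-1}\xi_{t-1}+\zeta_t\\ \varrho\,\gamma'\zeta_t+\sqrt{1-\varrho^2}\,\zeta_{0t}\end{pmatrix},$$
and append independent Gaussian white noise series to reach dimension $d$. Here $\phi^2=0$ and $\Omega\succ0$, so Assumption 1 holds. Equation $r=D+5$ is null. Let $j$ be the coordinate of $\xi_t$ that corresponds to $x_0$. We identify $\mathbb R^4$ with coordinates $D+1,\dots,D+4$.

For the first $D$ regressors, the sample Gram matrix of the normalized columns is $\hat G=G+O_p(T^{-1/2})$. Their initial sample scores are
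$$\vartheta\bar c_i+T^{-1/2}W_i,\qquad W_i=\mathbf u'X_i/\|X_i\|,\qquad\bar c_i=c_i+O_p(T^{-1/2}),$$
where $\hat G$ and $\bar c_i$ depend only on $(\xi_t)$.

The remaining regressors are uncorrelated with both $y_t$ and $\xi_{t-1}$. Their limiting scores are therefore zero throughout the schedule. By Lemma 3(b), with probability tending to one, LS-Boost follows the schedule for some list $\mathbf i$. When $L=n$, this proves the assertion about selection counts.

To identify the list, fix an initial segment of the schedule ending just before a slot, and two unused candidates $i,i'$. Their inner products with each selected column agree in the population. By linearity of (S.4) in the scores, their current sample scores differ by
$$T^{-1/2}\{W_i-W_{i'}+\vartheta E_T+o_p(1)\},$$
where $E_T=O_p(1)$ depends only on $(\xi_t)$. The sum of the two scores converges to a positive multiple of $\gamma$. Their squared norms are thus ordered by the sign of
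$$\gamma'(W_i-W_{i'})+\vartheta\gamma'E_T+o_p(1).\tag{S.8}$$

Let $Z,Z^*$ be independent standard normal vectors on the span of the population columns and the $e_i$. This space has dimension at most $D+n$. By (S.1), jointly over the $D$ columns,
$$(\gamma'W_i,\ W_{ir})\Rightarrow\big(\langle x_i,Z\rangle,\ \langle x_i,\varrho Z+\sqrt{1-\varrho^2}Z^*\rangle\big).$$
In particular, the first term of (S.8) converges to $\beta_0(Z_i-Z_{i'})$, where $Z_i=\langle e_i,Z\rangle$. This limit has no atom at zero, and there are finitely many comparisons. Hence the realized list consists of the $L$ candidates with the largest $\gamma'W_i$, in decreasing order, outside an event whose limiting upper probability tends to zero as $\vartheta\to0$.

Along a fixed list, the coefficients of the contrast in the normalized columns are, up to a positive scalar, polynomials in $\hat G$. The limiting contrast is nonzero, and $\hat\sigma_r\to_p1$. By continuous mapping, the statistic computed along the ranked list converges in distribution to
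$$\Big\langle\frac{a_{\mathbf i(Z)}}{\|a_{\mathbf i(Z)}\|},\ \varrho Z+\sqrt{1-\varrho^2}Z^*\Big\rangle,$$
where $\mathbf i(Z)$ lists the indices of the $L$ largest $Z_i$ in order. By Lemma 3(c), this differs from $\sum_lw_lZ_{(l)}$ by at most
$$(\varepsilon'+1-\varrho)\|Z\|+\sqrt{1-\varrho^2}\,\|Z^*\|.$$

The variable $\sum_lw_lZ_{(l)}$ has a continuous distribution function, because it is a nonzero linear form on each ordering cone. Weak convergence to it therefore implies uniform convergence of distribution functions. Choose $\varepsilon'$ and $1-\varrho$ small, and then $\vartheta$ small. The assertion about $k_0$ and $d_0$ follows from Lemma 1. $\blacksquare$

## S.6 Proof of Theorem 3

*Upper bounds.* Let $P_S$ project onto a fixed set $S$ of regressors. By (S.1), $\|P_SU_r\|/\hat\sigma_r\Rightarrow\chi_{|S|}$ in a null equation. When $(k-1)\theta<\pi$, Theorem 1 and a union bound give
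$$K\le C(k,\nu)\,\Phi^{-1}\{1-\alpha/(2d)\}.$$
If $\tau<2\pi$, then $(k-1)\theta\to\tau/2$, and the upper bound in (i) follows.

For any $k$, each $a_j$ lies in the span of $\bar k$ regressors. Use $P(\chi_{\bar k}>\sqrt{\bar k}+x)\le e^{-x^2/2}$ and $\binom d{\bar k}\le(ed/\bar k)^{\bar k}$. This standard counting argument, together with the choice of all $d$ regressors, gives
$$K\le\min\Big\{\chi_{d,\alpha},\ \sqrt{\bar k}+\sqrt{2\bar k\log(ed/\bar k)+2\log(1/\alpha)}\Big\}.$$
These are the upper bounds in (ii) and (iii).

*Lower bound in (i).* Take Gaussian errors with $\phi=0$ and $\Omega=\operatorname{diag}(A^2,1,\dots,1)$. The variables $Z_{Tj}=X_j'U_1/(A\|X_j\|)$ converge jointly to independent standard normals. For large $A$, the first selected variable $j_1$ maximizes $|Z_{Tj}|$ with limiting probability arbitrarily close to one.

The normalized Gram matrix tends to $I$, so $t_{1j_1}=Z_{Tj_1}+o_p(1)$ for each fixed $k$. Thus $K$ is at least the upper $\alpha$ quantile of the maximum of $d$ independent absolute standard normals. That quantile is asymptotic to $\sqrt{2\log d}$.

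*Lower bound in (ii).* Fix $\tau'\in(2\pi,\tau)$. In either regime for $\nu$, Theorem 2 applies with bounded $d_0$ and
$$k-k_0\ge(1-\tau'/\tau-o(1))k.\tag{S.9}$$
Take
$$m=1,\qquad n=d-d_0-1,\qquad L=\min(k-k_0-1,\lfloor n/2\rfloor),\qquad w_l=L^{-1/2}.$$
Then $L\asymp\bar k$. The sum of the $L$ largest $Z_i$ is at least the sum of the maxima of $L$ disjoint groups of size $N=\lfloor n/L\rfloor\ge2$.

Each maximum has variance at most one, by the Gaussian Poincaré inequality. Its mean $m_N$ is positive and asymptotic to $\sqrt{2\log N}$. Chebyshev's inequality and Theorem 2 give
$$K\ge\sqrt L\,m_N-2/\sqrt{1-\alpha}.$$
This has the stated order. If $k=o(d)$, use (S.9) and let $\tau'\downarrow2\pi$ to obtain the stated constant.

*Lower bound in (iii).* We use rounded normal scores. Their correlation with the ordered sample is the basis of the normality test of Shapiro and Francia (1972).

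Put $m_0=\lceil d^{1/3}\log d\rceil$ and $n=L=d-d_0-m_0$. Let $\tilde w_l$ be $EZ_{(l)}$ rounded to the nearest multiple of $d^{-1/3}$, and put $w=\tilde w/\|\tilde w\|$. The means are monotone and bounded in absolute value by $\sqrt{2\log n}$. Thus $w$ has at most $m_0$ runs for large $d$. For $\tau'$ close to $2\pi$, (S.9) gives $k-k_0\ge d$ eventually, so Theorem 2 applies.

We next bound the variances of the order statistics. Write $Z_i=\Psi(V_i)$, where $V_i$ is standard logistic and $\Psi$ is increasing. Its derivative is $\Phi(1-\Phi)/\Phi'$ evaluated at $\Psi$, which is at most $\sqrt{\pi/2}$.

The order statistic $V_{(l)}$ is distributed as the difference of the logarithms of independent gamma variables with shapes $n+1-l$ and $l$. The logarithm of a gamma variable with shape $l$ has variance $\sum_{i\ge l}i^{-2}\le2/l$. Hence $\sum_l\operatorname{Var}Z_{(l)}=O(\log n)$, and
$$E\sum_l(Z_{(l)}-\tilde w_l)^2\le O(\log n)+nd^{-2/3}/4=O(d^{1/3}).$$

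Let $S=\sum_lw_lZ_{(l)}$. The last display shows that $S>0$ with probability tending to one. By orthogonal projection onto $w$,
$$0\le\sum_lZ_l^2-S^2\le\sum_l(Z_{(l)}-\tilde w_l)^2=O_p(d^{1/3}).$$
Therefore $S=(\sum_lZ_l^2)^{1/2}-o_p(1)$. Since $\sqrt d-\sqrt n\to0$, both $S-\sqrt d$ and $\chi_d-\sqrt d$ converge in distribution to $N(0,1/2)$.

Apply Theorem 2 with $\varepsilon=1/d$. This gives the approximation by $\chi_d$ and hence $K\ge\chi_{d,\alpha}-o(1)$. Because $L=n$, the selected set is asymptotically nonrandom. $\blacksquare$
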